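# Sharp orders of full stability in degenerate circular cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full stability of locally optimal solutions to circular cone programs with $\mathcal C^2$ data when constraint nondegeneracy fails. For products of circular cones, under the Robinson constraint qualification and a facial rank condition, uniform second-order growth is shown to be equivalent to full stability of Hölder order $2^\nu/(2^{\nu+1}-1)$. The integer $\nu$ measures degeneracy and vanishes in the nondegenerate case. The order is sharp for every $\nu$, and under canonical perturbations both constraint conditions are necessary for any order above $1/2$. For one cone at its vertex, under the Robinson constraint qualification and constant rank of the constraint Jacobian, we characterize full stability of every order in $[1/2,1]$ for arbitrary parameterizations. The criterion consists of the strong second-order sufficient condition and, in an explicitly described critical case, Hölder continuity of the cube root of a discriminant of the constraint.

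**Keywords:** variational analysis; conic programming; circular cone; second-order cone; degeneracy; constant rank; Lipschitzian and Hölderian full stability

**AMS Subject Classifications:** 90C30; 90C31; 49J52

## 1. Introduction

The *circular cone* with half-aperture angle $\theta\in(0,\pi/2)$ in a space of dimension at least two is
$$\mathcal L_\theta:=\{z=(z_1,z_2)\mid z_1\in\mathbb R,\ \|z_2\|\le z_1\tan\theta\}.$$
It models contact friction, and the angle $\theta=45^\circ$ gives the second-order cone. We consider the programs
$$\text{minimize } f(x,w)-\langle v,x\rangle\quad\text{subject to}\quad g(x,w)\in K:=\mathcal L_{\theta_1}\times\dots\times\mathcal L_{\theta_\ell}\subset\mathbb R^m \tag{1.1}$$
in $x\in\mathbb R^n$, with a basic parameter $w\in\mathbb R^d$ and a tilt parameter $v\in\mathbb R^n$. *Full stability*, due to Levy, Poliquin and Rockafellar [1], requires the local solution to be unique and Lipschitz continuous in $(w,v)$. If it is Lipschitz in $v$ and Hölder with exponent $\alpha$ in $w$, we speak of full stability of *order* $\alpha$.

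Our starting point is the main theorem of Zhou, Chen and Mordukhovich [2, Theorem 5.10], which builds on [3]. It states that at a *nondegenerate* point, full stability is equivalent both to the uniform second-order growth condition (USOGC) and to the strong second-order sufficient optimality condition (SSOSC). Related characterizations for more general constraints, again under conditions of nondegeneracy type, are given in [4,5].

Less is known at degenerate points. Tilt stability over one second-order cone, where the constraint does not move, is treated in [6]. Under the Robinson constraint qualification (RCQ), USOGC is equivalent to full stability of order $1/2$ [4,7]. Lipschitzian full stability is characterized in [1,7,8] through the subgradient mapping or the solution mapping, rather than through the program data. In nonlinear programming, a constant rank condition raises the order from $1/2$ to $1$; see [7,9]. This does not carry over to nonpolyhedral cones, where solutions may move like the power $2/3$ of the perturbation; see [10, Example 4.54] and [11, Example 6.4]. We are not aware of general results on the orders of full stability of (1.1) between $1/2$ and $1$.

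Our first goal is to quantify what degeneracy costs. Let $k$ be the number of constraints at the vertex of their cone, let $c$ be the codimension by which nondegeneracy fails, and put
$$\nu:=\min\{k,c\},\qquad \alpha_\nu:=\frac{2^\nu}{2^{\nu+1}-1}. \tag{1.2}$$
Thus $\alpha_0=1$, $\alpha_1=2/3$, $\alpha_2=4/7$, and so on. Theorem 4.4 shows that, under RCQ and a facial rank condition, USOGC is equivalent to full stability of order $\alpha_\nu$. Nondegeneracy implies both constraint conditions and gives $\nu=0$, so the growth characterization of [2] is the first case of this result. The order $\alpha_\nu$ cannot be increased in general. Under canonical perturbations, both constraint conditions are necessary for any order above $1/2$.

Our second goal is an exact criterion in the setting of [2], with one cone and an arbitrary parameterization. Under RCQ, degeneracy can then occur only at the vertex. There Theorem 5.4 replaces the full rank of $\nabla_xg$ required in [2] by RCQ and *constant* rank. It shows that full stability is equivalent to SSOSC except in one critical case, where one needs in addition exactly that the cube root of a discriminant $D(w)$ be Lipschitz continuous. As a consequence, for one canonically perturbed cone under RCQ and USOGC, the largest order is always $1$, $2/3$ or $1/2$, and we determine which.

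Section 2 collects the tools we need. Section 3 contains two estimates for normal vectors. Section 4 treats products of cones, and Section 5 treats one cone.

The notation follows [12]. Superscripts index the blocks of a vector in $\mathbb R^m$, $K^\circ$ is the polar cone, and $\mathbb B$ is the closed unit ball. The letter $C$ denotes positive constants that may change from line to line.

## 2. Tools of variational analysis and stability

Throughout, $f$ and $g$ are $\mathcal C^2$ around $(\bar x,\bar w)$, the point $\bar z:=g(\bar x,\bar w)$ lies in $K$, and a tilt $\bar v$ is fixed. Put
$$\bar B:=\nabla_xg(\bar x,\bar w),\qquad \bar p:=\bar v-\nabla_xf(\bar x,\bar w),\qquad \Gamma(w):=\{x\mid g(x,w)\in K\}.$$
As in [2, Theorem 5.10], we always assume that the multiplier set
$$\Lambda:=\{\lambda\in N_K(\bar z)\mid \bar B^T\lambda=\bar p\}$$
is nonempty. The numbers in (1.2) are
$$k:=\#\{i\mid \bar z^i=0\},\qquad c:=\dim\big(\ker\bar B^T\cap\operatorname{span}N_K(\bar z)\big).$$
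*Nondegeneracy* means $c=0$, while RCQ means $\ker\bar B^T\cap N_K(\bar z)=\{0\}$. The perturbations are *canonical* if $w=(w_0,b)$ and $g(x,w)=g_0(x,w_0)+b$ with $b\in\mathbb R^m$; the component $w_0$ may be absent.

Multiplying the first component of $g^i$ by $\tan\theta_i$ turns $\mathcal L_{\theta_i}$ into a second-order cone. This preserves $\Gamma$ and all the conditions considered in this paper. *In the proofs we therefore take $\theta_i=45^\circ$.*

Under RCQ, for $(x,w)$ near $(\bar x,\bar w)$ we have
$$\operatorname{dist}(x,\Gamma(w))\le C\operatorname{dist}(g(x,w),K), \tag{2.1}$$
and $N_{\Gamma(w)}(x)=\nabla_xg(x,w)^TN_K(g(x,w))$ when $x$ is feasible; see [10, Theorem 2.87] and [12, Theorem 6.14]. We call $x$ *stationary* for $(w,v)$, with multiplier $\lambda$, if
$$v=\nabla_xf(x,w)+\nabla_xg(x,w)^T\lambda,\qquad \lambda\in N_K(g(x,w)).$$
RCQ also implies that $\Lambda$ is compact and that $\operatorname{dist}(\lambda,\Lambda)\to0$ as $(x,w,v)\to(\bar x,\bar w,\bar v)$.

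Let $m_\gamma(w,v)$ and $M_\gamma(w,v)$ be the optimal value and the solution set of (1.1) under the additional constraint $\|x-\bar x\|\le\gamma$.

**Definition 2.1** (orders of full stability and uniform growth)

(a) The point $\bar x$ is *fully stable of order* $\alpha\in[1/2,1]$ if, for some $\gamma>0$ and on some neighbourhood of $(\bar w,\bar v)$, the function $m_\gamma$ is Lipschitz continuous, $M_\gamma$ is single-valued with $M_\gamma(\bar w,\bar v)=\bar x$, and
$$\|M_\gamma(w',v')-M_\gamma(w,v)\|\le C\big(\|w'-w\|^\alpha+\|v'-v\|\big).$$
Order $1$ is *full stability* in the sense of [1,2].

(b) USOGC holds if there are $\eta>0$ and a neighbourhood $U$ of $\bar x$ such that
$$f(x',w)\ge f(x,w)+\langle v,x'-x\rangle+\eta\|x'-x\|^2$$
whenever $(w,v)$ is near $(\bar w,\bar v)$, $x\in U$ is stationary for $(w,v)$, and $x'\in\Gamma(w)\cap U$.

The following result is from [4,7]. The qualification and prox-regularity assumptions made there follow from RCQ by [1, Proposition 2.2].

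**Theorem 2.2** (stability of order $1/2$) *Under RCQ, the point $\bar x$ is fully stable of order $1/2$ if and only if USOGC holds.*

In this situation we write $S:=M_\gamma$. By USOGC, $S(w,v)$ is the only stationary point near $\bar x$ for $(w,v)$ near $(\bar w,\bar v)$.

Put $\mathcal G(w):=\operatorname{gph}N_{\Gamma(w)}$. We say that $\mathcal G$ is *Hölder-like of order $\alpha$* if there is a neighbourhood $O$ of $(\bar x,\bar p)$ with
$$\mathcal G(w)\cap O\subset\mathcal G(w')+C\|w'-w\|^\alpha\mathbb B\quad\text{for all }w,w'\text{ near }\bar w.$$
For $\alpha=1$, the next lemma goes back to Mordukhovich and Nghia [7].

**Lemma 2.3** (the order depends only on the constraints and on $\bar p$) *Under RCQ and USOGC, the point $\bar x$ is fully stable of order $\alpha$ if and only if $\mathcal G$ is Hölder-like of order $\alpha$.*

*Proof* Let $\bar x$ be stable of order $\alpha$, and let $(x,p)\in\mathcal G(w)$ be near $(\bar x,\bar p)$. Then $x=S(w,v)$ for $v:=p+\nabla_xf(x,w)$. With $x':=S(w',v)$, the pair $(x',v-\nabla_xf(x',w'))\in\mathcal G(w')$ lies within $C\|w'-w\|^\alpha$ of $(x,p)$.

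Conversely, let $x=S(w,v)$ and $p:=v-\nabla_xf(x,w)$. Choose $(x',p')\in\mathcal G(w')$ within $C\|w'-w\|^\alpha$ of $(x,p)$. Then $x'=S(w',v')$ for $v':=p'+\nabla_xf(x',w')$, and $\|v'-v\|\le C\|w'-w\|^\alpha$. Since $S$ is Lipschitz in $v$ by Theorem 2.2, we get $\|S(w',v)-x\|\le C\|w'-w\|^\alpha$. The other requirements of Definition 2.1(a) hold by the same theorem. □

We may thus study $\mathcal G$ through the *model problem*, which has the objective
$$f_0(x):=\tfrac\sigma2\|x-\bar x\|^2$$
and the reference tilt $\bar p$. Its multiplier set is again $\Lambda$. Under RCQ, nearby multipliers are bounded by $R:=1+\max_{\lambda\in\Lambda}\|\lambda\|$. For $x'\in\Gamma(w)$, the inequality $\langle\lambda,g(x',w)-g(x,w)\rangle\le0$ then gives
$$\langle\nabla_xg(x,w)^T\lambda,x'-x\rangle\le C\|x'-x\|^2$$
with $C$ independent of $\sigma$. Hence the model problem satisfies USOGC for all large $\sigma$. We denote its solution mapping by $S_0$.

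## 3. Normals to the second-order cone and to its hyperbolic sections

Let $Q$ be a second-order cone. Every $\lambda\in Q^\circ$ has the form $\mu(-1,a)$ with $\mu\ge0$ and $\|a\|\le1$. If $\lambda\in N_Q(z)$ and $\mu>0$, then $z_1=\langle a,z_2\rangle$, and therefore
$$z=z_1(1,a),\quad\text{with }\|a\|=1\text{ unless }z=0. \tag{3.1}$$
The first lemma splits a difference of normals into a part along a boundary line and a remainder controlled by the curvature of the cone.

**Lemma 3.1** (splitting a difference of normals) *Let $\lambda=\mu(-1,a)\in N_Q(z)$ and $\lambda'=\mu'(-1,a')\in N_Q(z')$, where $\mu,\mu'\le R$ and $t:=\max\{z_1,z_1'\}>0$. Then*
$$\lambda'-\lambda=bu+\rho\quad\text{with } b\ge0,\quad u=\pm(-1,e),\quad\|e\|=1,$$
*and the following hold:*

(a) *$\|\rho\|\le\sqrt2\operatorname{dist}(\lambda'-\lambda,\mathbb Ru)$.*

(b) *$\langle\rho+su,z'-z\rangle\ge t\|\rho\|^2/(4R)$ for all $s\ge-\frac12\min\{\mu,\mu'\}$.*

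(c) *The vector $e$ is the direction of $\lambda_2$ or of $\lambda_2'$. If both vanish, $e$ can be prescribed arbitrarily.*

*Proof* Interchanging the two pairs only changes the signs of $u$, $\rho$ and $z'-z$. It thus suffices to consider three cases.

*Case 1: $\lambda=0$.* Write $\lambda_2'=be$ with $b=\|\lambda_2'\|$, and put $\rho:=(b-\mu',0)$. If $b>0$, take $u:=(-1,e)$. Then $\langle u,z'\rangle=0$ by (3.1), so $\langle u,z'-z\rangle\ge0$. If $b=0$, choose the sign of $u$ to obtain the same inequality. If $\rho\ne0$, then $z'=0$ by (3.1), and $\langle\rho,z'-z\rangle=t\|\rho\|\ge t\|\rho\|^2/R$. This gives (b).

*Case 2: $\mu'\ge\mu>0$ and $\|a\|=\|a'\|=1$.* Take $u:=(-1,a')$, $b:=\mu'-\mu$ and $\rho:=(0,\mu(a'-a))$. By (3.1),
$$\langle\rho+su,z'-z\rangle=\tfrac12\big(\mu(z_1+z_1')+sz_1\big)\|a'-a\|^2\ge\frac{t\|\rho\|^2}{4\mu}.$$

*Case 3: $\mu,\mu'>0$ and $\|a'\|<1$.* Now $z'=0$, $z=t(1,a)$ and $\|a\|=1$. Take $u=\pm(-1,a)$ with $bu=(\mu'-\mu)(-1,a)$, and $\rho:=(0,\mu'(a'-a))$. Then $\langle u,z'-z\rangle=0$ and
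$$\langle\rho,z'-z\rangle=\mu't(1-\langle a,a'\rangle)\ge\frac{t\|\rho\|^2}{2\mu'}.$$

In every case (c) holds, and $\rho$ is parallel or orthogonal to the axis of $Q$. Its angle with the line $\mathbb Ru$ is therefore at least $45^\circ$, which gives (a). □

For $r\ge1$ and $\beta\ge0$, consider next the solid hyperboloid
$$H_\beta:=\{(t,u)\in\mathbb R\times\mathbb R^{r-1}\mid t\ge\chi_\beta(u)\},\qquad \chi_\beta(u):=\sqrt{\|u\|^2+\beta^3},$$
and put $\mathcal H(\beta):=\operatorname{gph}N_{H_\beta}$. We call $\bar\pi\in N_{H_0}(0)$ *critical* if $r\ge2$ and $\bar\pi\notin\operatorname{int}N_{H_0}(0)$.

**Lemma 3.2** (exact variation of normals to hyperboloids) *Let $\bar\pi\in N_{H_0}(0)$.*

(a) *There is a neighbourhood $O$ of $(0,\bar\pi)$ such that*
$$\mathcal H(\beta)\cap O\subset\mathcal H(\beta')+C\epsilon\mathbb B\quad\text{for all }\beta,\beta'\in[0,1],$$
*where $\epsilon=|\beta-\beta'|$ if $\bar\pi$ is critical and $\epsilon=|\beta^{3/2}-\beta'^{3/2}|$ otherwise.*

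(b) *If $\bar\pi$ is critical, then for each neighbourhood $O$ of $(0,\bar\pi)$ there is $C$ such that, for all small $\beta>\beta'\ge0$, some point of $\mathcal H(\beta)\cap O$ has distance at least $(\beta-\beta')/C$ from $\mathcal H(\beta')$.*

*Proof* The set $\mathcal H(\beta)$ consists of the pairs $((t,u),0)$ with $t\ge\chi_\beta(u)$ and of the pairs
$$\big((\chi_\beta(u),u),\ \mu(-1,a)\big),\qquad\mu>0,\quad a\in\partial\chi_\beta(u). \tag{3.2}$$
Note that $|\chi_\beta(u)-\chi_{\beta'}(u')|\le\|u-u'\|+|\beta^{3/2}-\beta'^{3/2}|$. A shift of $t$ therefore proves (a) for pairs of the first kind, and for all pairs when $r=1$. For the remaining pairs we keep $\mu$ and move $(u,a)$.

If $\bar\pi$ is an interior normal, choose $O$ bounded and such that $\|a\|$ stays away from $1$. Then $u=\beta^{3/2}a/\sqrt{1-\|a\|^2}$, and keeping $a$ fixed gives (a).

If $\bar\pi$ is critical, take any bounded $O$ and keep $y:=u+a$ fixed. Let $u(\beta)$ minimize $\chi_\beta+\frac12\|\cdot-y\|^2$, so that $y-u(\beta)\in\partial\chi_\beta(u(\beta))$. This minimizer is continuous in $\beta\ge0$ and is a nonnegative multiple of $y$. For $\beta>0$, its norm $s$ solves $s+s/\chi=\|y\|$ with $\chi=\sqrt{s^2+\beta^3}$. Hence
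$$0\le\frac{ds}{d\beta}=\frac32\,\frac{s\beta^2}{\chi^3+\beta^3}\le\frac32,$$
which proves (a).

For (b), write $\bar\pi=\bar\mu(-1,e)$ with $\bar\mu\ge0$ and $\|e\|=1$. Fix $\mu>\bar\mu$ with $(0,\mu(-1,e))\in\operatorname{int}O$. For small $\beta$, the pair (3.2) with $u=\beta e$ and $a=e/\sqrt{1+\beta}$ lies in $O$, and
$$\|u\|=\|a\|^{-2}-1=\beta.$$
Let $\eta$ be its distance from $\mathcal H(\beta')$. We may assume $\eta\le\beta$. A nearest point is then of the form (3.2), with data $(u',a')$ satisfying $\|u'\|\ge\beta-C\eta$ and $\|a'\|^{-2}-1\ge\beta-C\eta$. If $\beta>C\eta$, then $u'\ne0$ and
$$\beta'^3=\|u'\|^2\big(\|a'\|^{-2}-1\big)\ge(\beta-C\eta)^3.$$
So $\beta-\beta'\le C\eta$ in any case. □

## 4. Full stability for products of circular cones

A face of $K^\circ$ is a product in which each factor is $\{0\}$, a boundary ray, or the whole cone $\mathcal L_{\theta_i}^\circ$. A face $\bar F$ is a *multiplier face* if $\bar F\subset N_K(\bar z)$ and $\bar F\cap\Lambda\ne\emptyset$. A face $F$ is *$\varepsilon$-close* to $\bar F$ if it is obtained by turning each ray factor of $\bar F$ through an angle at most $\varepsilon$, keeping the other factors.

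**Definition 4.1** (uniform facial rank condition) The *uniform facial rank condition* (UFRC) holds if for every multiplier face $\bar F$ there is $\varepsilon>0$ such that
$$\dim\nabla_xg(x,w)^T(\operatorname{span}F)=\dim\bar B^T(\operatorname{span}\bar F)$$
whenever $\|(x,w)-(\bar x,\bar w)\|\le\varepsilon$ and $F$ is $\varepsilon$-close to $\bar F$.

The idea of imposing constant rank along faces is due to Andreani et al. [13]; see also [14]. Our condition differs from theirs: it uses spans of faces of the polar cone, only those containing a multiplier, and it lets them turn.

Nondegeneracy implies both RCQ and UFRC. Both conditions also hold for the constraints $\|A_ix+a_i(w)\|\le y_i$ in the variables $(x,y)$, which arise in minimizing sums of norms. Indeed, a vector of $\operatorname{span}F$ in the kernel of the transposed Jacobian then vanishes in all ray factors, so this kernel does not depend on the rays.

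Under RCQ the multiplier faces form a compact family. Since singular values are continuous, UFRC then yields $\varepsilon_0,\kappa>0$ such that
$$\|\zeta\|\le\kappa\|B^T\zeta\|\quad\text{for all }\zeta\in\operatorname{span}F\text{ orthogonal to }\ker B^T\cap\operatorname{span}F, \tag{4.1}$$
whenever $B=\nabla_xg(x,w)$ with $(x,w)$ near $(\bar x,\bar w)$ and $F$ is $\varepsilon_0$-close to a multiplier face.

The next lemma is the central estimate. It uses a sign-constrained correction in the spirit of Hoffman's lemma [15]. Its repeated square roots resemble those in the error bounds of [16,17].

**Lemma 4.2** (sufficiency of the rank condition) *Under RCQ and UFRC, the mapping $\mathcal G$ is Hölder-like of order $\alpha_\nu$.*

*Proof* By Lemma 2.3, it suffices to show for the model problem that $x=S_0(w,v)$ and $x'=S_0(w',v)$ satisfy
$$\delta:=\|x'-x\|\le C\|w'-w\|^{\alpha_\nu}. \tag{4.2}$$
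In Steps 1–3 we fix $\bar\lambda\in\Lambda$ and a small $\varepsilon>0$. We assume that $x,x'$ have multipliers $\lambda,\lambda'$ within $\varepsilon$ of $\bar\lambda$, and that $(x,w),(x',w')$ are within $\varepsilon$ of $(\bar x,\bar w)$. The constants $C$ do not depend on $\varepsilon$. We may suppose $\|w'-w\|<\delta\le1$.

*Step 1: ordering the blocks.* Let $z,z'$ and $B,B'$ be the values of $g$ and $\nabla_xg$ at the two points. Write $\Delta$ for the primed quantity minus the unprimed one. Stationarity gives
$$B^T\Delta\lambda=-\sigma\Delta x-(B'-B)^T\lambda'.$$
The last term has norm at most $C_0\delta$, with $C_0$ independent of $\sigma$ and $\bar\lambda$. Taking $\sigma\ge C_0+1$ and putting $E:=\delta^2+\|\Delta w\|$, we obtain
$$\langle B^T\Delta\lambda,\Delta x\rangle\le-\delta^2,\qquad\|B^T\Delta\lambda\|\le C\delta,\qquad\|\Delta z-B\Delta x\|\le CE. \tag{4.3}$$

Put $t^i:=\max\{z_1^i,z_1'^i\}$. There are three kinds of blocks.

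- If $\bar z^i$ is an interior point, then $\lambda^i=\lambda'^i=0$.
- Let $I_0$ index the blocks where $\bar z^i$ is a nonzero boundary point. For them $t^i\ge1/C$.
- The other blocks have $\bar z^i=0$. Label those with $t^i>0$ by $1,\dots,k'$, where $k'\le k$, so that $1\ge t^1\ge\dots\ge t^{k'}$.

Set $\tau_0:=1$, $\tau_j:=t^j$ for $1\le j\le k'$, and $\tau_{k'+1}:=0$. Let $I_j:=I_0\cup\{1,\dots,j\}$.

For $i\in I_{k'}$, Lemma 3.1 gives $\Delta\lambda^i=b^iu^i+\rho^i$ with $u^i=\pm(-1,e^i)$. If $i\in I_0$ and $e^i$ is at our disposal, we take the direction of $\bar z_2^i$. For $0\le j\le k'$, let $F_j$ be the face whose factor is $\mathbb R_+(-1,e^i)$ for $i\in I_j$, is $\{0\}$ for interior blocks, and is the whole polar cone otherwise.

For small $\varepsilon$, each $F_j$ is $\varepsilon_0$-close to a multiplier face containing $\bar\lambda$. Indeed, for $i\in I_0$ the ray is close to the normal ray at $\bar z^i$ by Lemma 3.1(c). For $1\le i\le k'$, the vector $\bar\lambda^i$ is not interior to the polar cone, because $t^i>0$. If it is nonzero, the ray is close to $\mathbb R_+\bar\lambda^i$, and if it is zero, every ray contains it. The same closeness persists when factors with $\bar\lambda^i=0$ are replaced by $\{0\}$.

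Moreover, $F_0$ tends to the multiplier face $N_K(\bar z)$ as $\varepsilon\to0$. By UFRC, the subspaces $L_j:=\ker B^T\cap\operatorname{span}F_j$ thus satisfy
$$L_0\supset L_1\supset\dots\supset L_{k'},\qquad\dim L_0=c. \tag{4.4}$$

*Step 2: an inequality for each $j$.* Let $\rho_{[j]}$ have the blocks $\rho^i$ for $i\in I_j$ and zero blocks otherwise, and put $P_j:=\|\rho_{[j]}\|$. Consider the vectors $\zeta\in\operatorname{span}F_j$ with
$$B^T\zeta=B^T(\Delta\lambda-\rho_{[j]}),\qquad\zeta^i\in\mathbb R_+u^i\ \text{ for all }i\in I_j\text{ with }\bar\lambda^i=0.$$
The vector $\Delta\lambda-\rho_{[j]}$ is one of them. Let $\zeta$ be the one of least norm. Let $F$ be obtained from $F_j$ by putting $\{0\}$ in the factors where a sign constraint is active at $\zeta$. By minimality, $\zeta$ is orthogonal to $\ker B^T\cap\operatorname{span}F$. So (4.1) and (4.3) give $\|\zeta\|\le C(\delta+P_j)$.

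Since $P_j\le\sqrt2\|\Delta\lambda\|$, estimate (4.1) also gives $\|\zeta\|\le C\varepsilon$. Hence, for small $\varepsilon$, Lemma 3.1(b) applies with $su^i=\zeta^i$ in the blocks $i\in I_j$ with $\bar\lambda^i\ne0$. In the other blocks of $I_j$ it applies because $s\ge0$. The vector $\xi_j:=\zeta+\rho_{[j]}$ therefore satisfies
$$\Delta\lambda-\xi_j\in L_j,\qquad\|\xi_j\|\le C(\delta+P_j),\qquad\langle\xi_j^i,\Delta z^i\rangle\ge\frac{t^i\|\rho^i\|^2}{4R}\quad(i\in I_j). \tag{4.5}$$
Interior blocks have $\xi_j^i=0$, and the remaining blocks outside $I_j$ have $\|\Delta z^i\|\le C\tau_{j+1}$. By (4.3),
$$\delta^2\le-\langle\xi_j,B\Delta x\rangle\le-\langle\xi_j,\Delta z\rangle+CE\|\xi_j\|.$$
Consequently,
$$\delta^2+\sum_{i\in I_j}t^i\|\rho^i\|^2\le C(\delta+P_j)(E+\tau_{j+1}),\qquad0\le j\le k'. \tag{4.6}$$

*Step 3: the recursion.* Suppose $j\le j'$ and $L_j=L_{j'}$. By (4.5), we have $\Delta\lambda^i-\xi_j^i\in\mathbb Ru^i$ for all $i\in I_{j'}$. Lemma 3.1(a) gives $P_{j'}\le\sqrt2\|\xi_j\|\le C(\delta+P_j)$. Apply (4.6) with $j'$, keeping only the terms $i\in I_j$ on the left:
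$$\delta^2+\tau_jP_j^2\le C(\delta+P_j)(E+\tau_{j'+1}).$$
As $\tau_j\le1$, we have $\delta\sqrt{\tau_j}\,(\delta+P_j)\le2(\delta^2+\tau_jP_j^2)$. It follows that
$$\delta\sqrt{\tau_j}\le C(E+\tau_{j'+1}). \tag{4.7}$$

Let $0=j_0<j_1<\dots<j_s$ be the indices at which the distinct subspaces in (4.4) first appear. Then $s\le\min\{k',c\}\le\nu$. Put $T_l:=\tau_{j_l}$ and $T_{s+1}:=0$. By (4.7),
$$T_0=1,\qquad\delta\sqrt{T_l}\le C(E+T_{l+1})\quad(0\le l\le s).$$
Let $l$ be the first index with $T_{l+1}\le E$. For $i<l$ we have $T_{i+1}\ge\delta\sqrt{T_i}/C$, so induction gives $T_l\ge\delta^{2-2^{1-l}}/C$. Therefore
$$\delta^2+\|\Delta w\|=E\ge\delta\sqrt{T_l}/C\ge\delta^{2-2^{-l}}/C\ge\delta^{2-2^{-\nu}}/C.$$
For small $\varepsilon$ the term $\delta^2$ is absorbed by the right-hand side. Since $2-2^{-\nu}=1/\alpha_\nu$, this proves (4.2) under the assumption on $\lambda$ and $\lambda'$.

*Step 4: removing that assumption.* Cover $\Lambda$ by finitely many open balls whose centres $\bar\lambda$ and radii $\varepsilon$ are as above. For parameters near $(\bar w,\bar p)$, all multipliers lie in their union. Fix $v,w,w'$. For each ball, consider the set of $w''\in[w,w']$ such that $S_0(w'',v)$ has a multiplier in the closure of that ball. These sets are closed and cover the segment. By connectedness, $w$ and $w'$ are joined by a chain of points of the segment in which consecutive points belong to a common set and each set is used at most once. Adding the estimates along the chain proves (4.2). □

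**Lemma 4.3** (necessity of the rank condition) *Let RCQ hold and the perturbations be canonical. If $\mathcal G$ is Hölder-like of some order $\alpha>1/2$, then UFRC holds.*

*Proof* By Lemma 2.3, the model problem is stable of order $\alpha$. Suppose that UFRC fails at $\bar F$, and take $\bar\lambda\in\bar F\cap\Lambda$. Since rank is lower semicontinuous, there is a sequence $(x,w,F)\to(\bar x,\bar w,\bar F)$ along which the rank exceeds its value at the limit. We omit the sequence index. The restriction of $B^T=\nabla_xg(x,w)^T$ to $\operatorname{span}F$ then has a positive singular value $\varepsilon\to0$. Its unit singular vectors $\zeta\in\operatorname{span}F$ and $y\in\mathbb R^n$ satisfy
$$B^T\zeta=\varepsilon y,\qquad By-\varepsilon\zeta\perp\operatorname{span}F. \tag{4.8}$$

Fix a small $\tau>0$ and define $z,\lambda$ by
$$(z^i,\lambda^i):=\begin{cases}\big(\bar z^i+(\tau,0),\ 0\big)&\text{if }F^i=\{0\},\\ \big((\bar z_1^i+\tau)(1,e),\ (\tau-\bar\lambda_1^i)(-1,e)\big)&\text{if }F^i=\mathbb R_+(-1,e),\\ \big(0,\ \bar\lambda^i-(\tau,0)\big)&\text{otherwise.}\end{cases}$$
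Then $\lambda\in F\subset N_K(z)$ and $\lambda+\frac\tau2\zeta\in K^\circ$. Moreover,
$$\operatorname{dist}(z+h,K)\le C\|h\|^2\quad\text{for all small }h\perp\operatorname{span}F. \tag{4.9}$$
For ray factors this follows from $h_1=\langle e,h_2\rangle$ and $\|te+h_2\|\le t+\langle e,h_2\rangle+\|h_2\|^2/(2t)$, and for the other factors it is immediate.

By changing the component $b$ of $w$, which does not affect $B$, we arrange that $g(x,w)=z$. Put $v:=\nabla f_0(x)+B^T\lambda$. For small $\tau$ and far along the sequence, $(x,w,v)$ is as close to $(\bar x,\bar w,\bar p)$ as we wish. Thus $x=S_0(w,v)$.

Fix $s\in(0,1)$; the constants below may depend on $\tau$ but not on $s$ or the sequence index. Obtain $w'$ from $w$ by adding $s\varepsilon^2\zeta$ to $b$. Put $x':=S_0(w',v)$, $\delta:=\|x'-x\|$ and $\phi:=f_0-\langle v,\cdot\rangle$. Then $\nabla\phi(x)=-B^T\lambda$ and
$$z':=g(x',w')=z+s\varepsilon^2\zeta+B(x'-x)+O(\delta^2). \tag{4.10}$$

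By (4.8), (4.9) and (2.1), the point $x-s\varepsilon y$ lies within $Cs^2\varepsilon^2$ of $\Gamma(w')$. As $\langle\lambda,By\rangle=\varepsilon\langle\lambda,\zeta\rangle$, the optimality of $x'$ gives
$$\phi(x')\le\phi(x)+s\varepsilon^2\langle\lambda,\zeta\rangle+Cs^2\varepsilon^2.$$
Convexity of $\phi$ and (4.10) give
$$\phi(x')\ge\phi(x)+s\varepsilon^2\langle\lambda,\zeta\rangle-\langle\lambda,z'\rangle-C\delta^2.$$
Finally, $\lambda+\frac\tau2\zeta\in K^\circ$ and $\langle\zeta,z\rangle=0$ yield
$$-\langle\lambda,z'\rangle\ge\tfrac\tau2\langle\zeta,z'\rangle\ge\tfrac\tau2\big(s\varepsilon^2-\varepsilon\delta-C\delta^2\big).$$
Together these inequalities give $s\varepsilon^2\le C(s^2\varepsilon^2+\varepsilon\delta+\delta^2)$. But $\delta=O(\varepsilon^{2\alpha})=o(\varepsilon)$. Dividing by $\varepsilon^2$ and passing to the limit gives $s\le Cs^2$, which is false for small $s$. □

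We can now state the first main result.

**Theorem 4.4** (full stability of degenerate circular cone programs) *Let $\alpha_\nu$ be given by* (1.2).

(a) *Under RCQ and UFRC, for any parameterization, $\bar x$ is fully stable of order $\alpha_\nu$ if and only if USOGC holds.*

(b) *For canonical perturbations, the following are equivalent:*

 (i) *$\bar x$ is fully stable of some order $\alpha>1/2$;*

 (ii) *$\bar x$ is fully stable of order $\alpha_\nu$;*

 (iii) *RCQ, UFRC and USOGC hold.*

*Proof* Part (a) follows from Theorem 2.2 and Lemmas 2.3 and 4.2. It gives (iii)⇒(ii), and (ii)⇒(i) is clear.

Assume (i). If RCQ fails, take a unit vector $\lambda\in N_K(\bar z)\cap\ker\bar B^T$ and add $s\lambda$ to the component $b$ of $\bar w$. The corresponding solution $x_s$ is feasible, so
$$0\ge\langle\lambda,g(x_s,\bar w)+s\lambda-\bar z\rangle=s+O(\|x_s-\bar x\|^2)=s+O(s^{2\alpha}).$$
This is impossible for small $s>0$. Thus RCQ holds, USOGC follows from Theorem 2.2, and UFRC follows from Lemmas 2.3 and 4.3. □

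**Example 4.5** (sharpness for every $\nu$) Given $\nu\ge1$, consider the program in $(x,y)\in\mathbb R^\nu\times\mathbb R^\nu$
$$\text{minimize }\tfrac12\|x\|^2+\sum_{i=1}^\nu(y_i-x_i)\quad\text{subject to}\quad\|(x_i,x_{i+1})\|\le y_i,\quad i=1,\dots,\nu,$$
where $x_{\nu+1}:=w\in\mathbb R$ and all reference values are zero. The blocks $\lambda^i=(-1,1,0)$ form a multiplier. We have $k=c=\nu$, and RCQ and UFRC hold as noted after Definition 4.1.

For small tilts, the objective is the sum of a strongly convex function of $x$ with modulus $1$ and of the slacks $y_i-\|(x_i,x_{i+1})\|$ with coefficients at least $1/2$. Since the norms are Lipschitz continuous, USOGC holds.

Take a small $x_1=\delta>0$, put $\vartheta_0:=0$, and define acute angles $\vartheta_i$ and numbers $x_{i+1}$ recursively by
$$\cos\vartheta_i=1-x_i-\sin\vartheta_{i-1},\qquad x_{i+1}=x_i\tan\vartheta_i.$$
These are the stationarity equations for $w=x_{\nu+1}$ and $v=0$. By induction, $\vartheta_i$ has the exact order $\delta^{2^{-i}}$ and $x_{i+1}$ has the exact order $\delta^{2-2^{-i}}$. The solution thus moves by at least $\delta\ge w^{\alpha_\nu}/C$, and no order above $\alpha_\nu$ is possible.

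## 5. Full stability in programs with one circular cone

Let now $K=\mathcal L_\theta$. If $\bar z\ne0$, then $N_K(\bar z)$ is $\{0\}$ or a ray, so RCQ coincides with nondegeneracy. That case is covered by [2]. We therefore assume in Lemmas 5.2 and 5.3 and Theorem 5.4 that
$$\bar z=0,\quad\text{RCQ holds},\quad\text{and}\quad\operatorname{rank}\nabla_xg(x,w)=r\ \text{ for all }(x,w)\text{ near }(\bar x,\bar w). \tag{5.1}$$
At the vertex, RCQ says that $\operatorname{rge}\bar B$ meets $\operatorname{int}K$. It makes the rank along every ray equal to one, so UFRC reduces to the constant rank assumption in (5.1). Nondegeneracy is the case $r=m$.

Define the Lagrangian $L(x,w,\lambda):=f(x,w)+\langle\lambda,g(x,w)\rangle$ and the critical cone
$$\mathcal C:=\{u\mid\bar Bu\in K,\ \langle\bar p,u\rangle=0\}.$$

**Definition 5.1** (SSOSC, discriminant and critical case)

(a) SSOSC holds if, for some $\lambda\in\Lambda$,
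$$\langle\nabla^2_{xx}L(\bar x,\bar w,\lambda)u,u\rangle>0\quad\text{for all }u\in\operatorname{span}\mathcal C\setminus\{0\}. \tag{5.2}$$

(b) The *discriminant* $D(w)$ is the value of
$$q(x,w):=\|g_2(x,w)\|^2-g_1(x,w)^2\tan^2\theta$$
at a point $x$ near $\bar x$ with $\nabla_xq(x,w)=0$.

(c) The *critical case* occurs if $r\ge2$ and $\Lambda\cap\operatorname{int}K^\circ=\emptyset$.

Condition (a) is that of [2], with the tilt $\bar v$ included in the objective; the curvature term used there vanishes at the vertex. Lemma 5.3 will show that $D$ is well defined.

**Lemma 5.2** (growth via SSOSC) *Under* (5.1), *the form in* (5.2) *on $\operatorname{span}\mathcal C$ does not depend on $\lambda\in\Lambda$, and SSOSC is equivalent to USOGC.*

*Proof* If $\bar p=0$, then RCQ gives $\Lambda=\{0\}$ and $\operatorname{span}\mathcal C=\mathbb R^n$.

Let $\bar p\ne0$. For $\lambda\in\Lambda$ we have $\mathcal C=\bar B^{-1}(K\cap\lambda^\perp)$, where $K\cap\lambda^\perp$ is $\{0\}$ or a ray. Thus $\operatorname{span}\mathcal C=\mathcal C\cup(-\mathcal C)$. If $\bar Bu\ne0$ for some $u\in\mathcal C$, then $\Lambda$ lies in the ray $N_K(\bar Bu)$ and is a singleton. Otherwise $\mathcal C=\ker\bar B$. By the constant rank theorem, each $u\in\ker\bar B$ is the velocity at $\bar x$ of a $\mathcal C^2$ curve on which $g(\cdot,\bar w)=0$. Hence $\nabla^2_{xx}g(\bar x,\bar w)(u,u)\in\operatorname{rge}\bar B$, and the form depends on $\lambda$ only through $\bar B^T\lambda=\bar p$. This proves the first assertion.

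Assume USOGC. If $\bar p=0$, take $x_j\to\bar x$ with $g(x_j,\bar w)\in\operatorname{int}K$. These points are stationary for the tilts $\nabla_xf(x_j,\bar w)\to\bar v$. So $\nabla^2_{xx}f(x_j,\bar w)\succeq2\eta I$, and (5.2) follows in the limit.

If $\bar p\ne0$, we use the necessary condition [10, Theorem 3.45]. At a local minimizer satisfying RCQ and $\bar z=0$, it provides for each $u\in\mathcal C$ a multiplier at which the Hessian form of the Lagrangian is nonnegative on $u$. Applied to $f(\cdot,\bar w)-\langle\bar v,\cdot\rangle-\eta\|\cdot-\bar x\|^2$, it gives (5.2) by the first assertion.

Conversely, let USOGC fail. Then there are stationary points $x_j\to\bar x$ for $(w_j,v_j)\to(\bar w,\bar v)$, with multipliers $\lambda_j\to\lambda\in\Lambda$, and points $x_j'\in\Gamma(w_j)$ such that $0<\delta_j:=\|x_j'-x_j\|\to0$, $(x_j'-x_j)/\delta_j\to u$, and
$$f(x_j',w_j)-f(x_j,w_j)-\langle v_j,x_j'-x_j\rangle<\delta_j^2/j.$$
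Write $z:=g(x_j,w_j)$ and $z':=g(x_j',w_j)$. By Taylor's formula, the left-hand side equals
$$\tfrac12\delta_j^2\langle\nabla^2_{xx}L(\bar x,\bar w,\lambda)u,u\rangle-\langle\lambda_j,z'\rangle+o(\delta_j^2).$$
Since $\langle\lambda_j,z'\rangle\le0$, the form is nonpositive at $u$, and $\langle\lambda_j,z'\rangle=O(\delta_j^2)$.

It remains to show that $u\in\operatorname{span}\mathcal C$, and we may assume $\bar p\ne0$. Write $\lambda_j=\mu_j(-1,a_j)$ with $\mu_j\to\mu>0$ and $a_j\to a$. Then $z=z_1(1,a_j)$ by (3.1), while
$$\|z_2'-z_1'a_j\|^2\le2z_1'\big(z_1'-\langle a_j,z_2'\rangle\big)=o(\delta_j^2).$$
Thus $\bar Bu=\lim(z'-z)/\delta_j$ lies in $\mathbb R(1,a)\subset K\cup(-K)$. Also $\langle\bar p,u\rangle=\lim\langle\lambda_j,z'\rangle/\delta_j=0$. So $u$ or $-u$ belongs to $\mathcal C$, and SSOSC fails. □

The Morse lemma suggests that $\Gamma(w)$ is a deformed hyperboloid. To transport normals we need a deformation with a Lipschitz Jacobian, and the next lemma constructs one from $\mathcal C^2$ data.

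**Lemma 5.3** (hyperbolic normal form) *Under* (5.1), *the following hold for $w$ near $\bar w$.*

(a) *The discriminant is well defined and nonnegative, $D(\bar w)=0$, and $\sqrt D$ is Lipschitz continuous. There is a $\mathcal C^1$ mapping $x(w)$ with $x(\bar w)=\bar x$ and $\|g(x(w),w)\|\le C\sqrt{D(w)}$.*

(b) *There are local diffeomorphisms $\Phi(\cdot,w)$, with $\Phi(\bar x,\bar w)=0$, that carry $\Gamma(w)$ near $\bar x$ onto $H_{\beta(w)}\times\mathbb R^{n-r}$ near $0$, where $\beta:=D^{1/3}$. These mappings, their inverses, and the Jacobians of both are Lipschitz continuous jointly in the point and in $w$.*

*Proof* *Step 1: smooth reductions.* Put $[z,z']:=\langle z_2,z_2'\rangle-z_1z_1'$, so that $q=[g,g]$. Choose a $[\cdot,\cdot]$-orthonormal basis of $\operatorname{rge}\bar B$ starting with a vector in $\operatorname{int}K$, and complete it to such a basis of $\mathbb R^m$. Passing to this basis preserves $K$ and the form. We may thus assume $\operatorname{rge}\bar B=\mathbb R^r\times\{0\}$.

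Take the first $r$ components $y$ of $g$, together with $n-r$ suitable linear functions of $x-\bar x$, as new coordinates. By constant rank, $g$ does not depend on the latter. So $g=(y,h(y,w))$ with $h\in\mathcal C^2$, $h(0,\bar w)=0$ and $\nabla_yh(0,\bar w)=0$.

The Hessian of $q$ in $y$ at $(0,\bar w)$ is $2\operatorname{diag}(-1,I)$. Hence $q(\cdot,w)$ has a unique critical point $y(w)$ near $0$, and $y(\cdot)$ is $\mathcal C^1$. This shows that $D$ is well defined and provides $x(w)$.

At $y(w)$, the vector $g$ is $[\cdot,\cdot]$-orthogonal to the range of $\nabla_yg$. Apply the Gram–Schmidt process for this form to the columns of $\nabla_yg(y(w),w)$, followed by the last $m-r$ unit vectors. We obtain a $\mathcal C^1$ family of linear mappings $T(w)$, with $T(\bar w)=I$, that preserve the form and $K$ and carry that range onto $\mathbb R^r\times\{0\}$. They carry $g(y(w),w)$ to a vector $(0,\omega(w))$.

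Replace $g$ by $T(w)g$, and again take its first $r$ components as $y$. Now $g=(y,h(y,w))$, where both $h$ and $\nabla_yh$ are $\mathcal C^1$, and
$$h(0,w)=\omega(w),\qquad\nabla_yh(0,w)=0,\qquad D(w)=\|\omega(w)\|^2.$$
This proves (a). Since $h-\omega=\int_0^1\nabla_yh(sy,w)y\,ds$, we also have
$$\|h-\omega\|\le C\|y\|^2,\qquad\|\nabla_{(y,w)}(h-\omega)\|\le C\|y\|. \tag{5.3}$$

*Step 2: a shear.* Write $y=(t,u)\in\mathbb R\times\mathbb R^{r-1}$. Feasibility means $t\ge\|(u,h(t,u,w))\|$. Locally $\|\partial_th\|\le1/2$, so this is equivalent to $t\ge\chi(u,w)$, where $\chi$ is the Lipschitz function solving the corresponding equation. It is $\mathcal C^1$ wherever it is positive. Put
$$\widehat\chi(u,w):=\|(u,\omega(w))\|=\chi_{\beta(w)}(u),\qquad\psi:=\chi-\widehat\chi.$$
As $\|u\|\le\chi$, estimate (5.3) gives $|\psi|\le C\chi^2$. Hence $\chi/2\le\widehat\chi\le2\chi$ on a convex neighbourhood of $(0,\bar w)$.

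For an integer $j$, let $\mathcal O_j$ be the class of functions $G(u,w)$ that are $\mathcal C^1$ on $\{\widehat\chi>0\}$ and satisfy there
$$\|G\|\le C\widehat\chi^{\,j},\qquad\|\nabla G\|\le C\widehat\chi^{\,j-1}.$$
Indices add under multiplication. If $G\in\mathcal O_1$ and $G\ge\widehat\chi/C$, then $1/G\in\mathcal O_{-1}$. A function in $\mathcal O_1$, extended by zero to $\{\widehat\chi=0\}$, is Lipschitz continuous. Indeed, on a segment avoiding that set we use the gradient bound, and on a segment meeting it we use $\|G\|\le C\widehat\chi$.

Evaluate $h$ and its derivatives at $(\chi(u,w),u,w)$. By (5.3), the functions $u,\omega,\chi,\widehat\chi,h,\nabla_yh$ belong to $\mathcal O_1$, and $h-\omega\in\mathcal O_2$. Thus
$$\psi=\frac{\langle h-\omega,h+\omega\rangle}{\chi+\widehat\chi}\in\mathcal O_2.$$
Differentiating $\chi^2=\|u\|^2+\|h\|^2$ gives
$$\nabla_u\chi=\frac{u+\nabla_uh^Th}{\chi-\langle\partial_th,h\rangle}=\frac{u+G_1}{\widehat\chi+G_2}\quad\text{with }G_1,G_2\in\mathcal O_2.$$
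Consequently,
$$\nabla_u\psi=\frac{\widehat\chi G_1-G_2u}{\widehat\chi(\widehat\chi+G_2)}\in\mathcal O_1.$$
Where $\widehat\chi=0$, the bound $|\psi|\le C\widehat\chi^2$ gives $\nabla_u\psi=0$. So $\psi$ and $\nabla_u\psi$ are Lipschitz continuous. Composing the previous changes of variables with $(t,u)\mapsto(t-\psi(u,w),u)$ proves (b). □

The second main result extends [2, Theorem 5.10] at the vertex from full rank to constant rank.

**Theorem 5.4** (characterizations of full stability without nondegeneracy) *Let $K=\mathcal L_\theta$, and let* (5.1) *hold. For any parameterization we have:*

(a) *USOGC, SSOSC and full stability of order $2/3$ are equivalent.*

(b) *Outside the critical case, these conditions are equivalent to full stability.*

(c) *In the critical case, $\bar x$ is fully stable of order $\alpha\in[1/2,1]$ if and only if SSOSC holds and*
$$|D(w')^{1/3}-D(w)^{1/3}|\le C\|w'-w\|^\alpha\quad\text{for all }w,w'\text{ near }\bar w. \tag{5.4}$$
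*In particular, $\bar x$ is then fully stable if and only if SSOSC holds and $D^{1/3}$ is Lipschitz continuous around $\bar w$.*

*Proof* By Theorem 2.2 and Lemma 5.2, stability of any order implies the equivalent conditions USOGC and SSOSC. Assume them. By Lemma 2.3, it remains to determine the orders for which $\mathcal G$ is Hölder-like.

The mapping
$$(x,p)\mapsto\big(\Phi(x,w),\ \nabla_x\Phi(x,w)^{-T}p\big)$$
and its inverse are Lipschitz continuous jointly with $w$. Up to the order of coordinates, it carries $\mathcal G(w)$ locally onto $\mathcal H(\beta(w))\times(\mathbb R^{n-r}\times\{0\})$, and it sends $\bar p$ to some $(\bar\pi,0)$. So $\mathcal G$ is Hölder-like of order $\alpha$ if and only if $w\mapsto\mathcal H(\beta(w))$ has this property around $(0,\bar\pi)$.

The vector $\bar\pi$ is interior to $N_{H_0}(0)$ exactly when
$$\bar p\in\operatorname{ri}(\bar B^TK^\circ)=\bar B^T(\operatorname{int}K^\circ).$$
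Thus $\bar\pi$ is critical exactly in the critical case. Outside it, Lemma 3.2(a) gives order $1$, because $\beta^{3/2}=\sqrt D$ is Lipschitz continuous. This proves (b). In the critical case, the two parts of Lemma 3.2 show that order $\alpha$ is equivalent to (5.4), which proves (c). Finally, $D^{1/3}=(\sqrt D)^{2/3}$ always satisfies (5.4) with $\alpha=2/3$, and (a) follows. □

If $r=m$, then $\nabla_xq=0$ forces $g=0$. Hence $D\equiv0$, and we recover both characterizations of [2] at the vertex.

**Corollary 5.5** (three possible orders) *Let $K=\mathcal L_\theta$, let the perturbations be canonical, and assume RCQ and USOGC. The largest order of full stability of $\bar x$ equals:*

(a) *$1/2$ if $\bar z=0$ and the rank of $\nabla_xg$ is not constant on any neighbourhood of $(\bar x,\bar w)$;*

(b) *$2/3$ if* (5.1) *holds with $2\le r<m$ and $\Lambda\cap\operatorname{int}K^\circ=\emptyset$;*

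(c) *$1$ in all other cases.*

*Proof* In case (a) UFRC fails, so Theorems 2.2 and 4.4(b) apply. If $\bar z\ne0$ or $r=m$, then $c=0$ and Theorem 4.4(a) gives order $1$. The rest of (c) is Theorem 5.4(b).

In case (b), choose $\zeta\notin\operatorname{rge}\bar B$ and obtain $w_s$ by adding $s\zeta$ to the component $b$ of $\bar w$. The derivative of $g(x(w_s),w_s)$ at $s=0$ lies in $\zeta+\operatorname{rge}\bar B$, so it is nonzero. Lemma 5.3(a) gives $D(w_s)\ge s^2/C$. Hence (5.4) fails for $\alpha>2/3$, and Theorem 5.4 gives the claim. □

**Example 5.6** (the role of the parameterization) Take $\theta=45^\circ$, $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, and $g(x,w)=(x_1,x_2,\omega(w))$ with $\omega(0)=0$. Let all reference values be zero. Then (5.1) and SSOSC hold, the point is degenerate, the critical case occurs, and $D=\|\omega\|^2$.

(a) For $\omega(w)=w^2$ we have $D^{1/3}=|w|^{4/3}$, so the origin is fully stable.

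(b) For $\omega(w)=w_1w_2^j$ the largest order is $2/3$, whereas $\omega\equiv0$ gives order $1$. These programs have the same derivatives up to order $j$ at the reference point. Hence (5.4) cannot be replaced by a condition on derivatives of any fixed order at that point.

(c) For $\omega(w)=(w_1w_2^2,w_2^j)$ with $j\ge6$, the largest order is $\alpha=2j/(3j-6)$. Indeed, $D^{1/3}$ is Lipschitz in $w_2$, uniformly in $w_1$. Changing $w_1$ by $s>0$ changes it by at most
$$C|w_2|^{4/3}\min\{s^{2/3},\ s|w_2|^{-(j-2)/3}\}\le Cs^\alpha.$$
This order is attained between $w_1=0$ and $w_1=|w_2|^{j-2}$. Thus infinitely many orders occur when the perturbations are not canonical.

**Remark 5.7** (scope of the results) For products of cones, $\alpha_\nu$ is the best order valid for all programs satisfying RCQ, UFRC and USOGC with the given $\nu$. An individual program may have a larger order, which we do not determine. For noncanonical perturbations the rank conditions are assumptions, and we do not claim that they are necessary.
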